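# When Is Single-Step Training Adversarial Training? A Sharp Threshold in the Defence Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanner, Vilucchio, Loureiro and Krzakala study linear classifiers trained against one gradient step shaped by a defence matrix. We ask against which adversary, if any, this objective defends. The answer depends only on the condition number $\chi$ of the defence matrix. For $\chi\le2$, the objective is exact adversarial training against an explicit set, useless features are ignored, and the generalisation gap is $O(1/\alpha)$ at sample complexity $\alpha$. The replica equations conjectured by those authors are then correct. For every defence geometry with $\chi>2$, each of these four statements fails for suitable data. The learner can hide its gradient in features that carry no signal, and we compute how much this weakens the attack. For noiseless data, large $\alpha$ and weak regularisation, we find the exact line on which the replica equations stop being correct. Beyond it they predict more support vectors than there are dimensions.

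## 1 INTRODUCTION

The worst-case perturbation in adversarial training is often replaced by a single normalised gradient step (Goodfellow et al., 2015). The resulting objective can have degenerate minima, at which the model has weakened the attack without becoming robust (Tramèr et al., 2018). This *gradient masking* is usually attributed to nonlinearity, since for a linear model a step normalised in the attacker's norm is already optimal.

Tanner et al. (2024) equip linear adversarial training with a *defence matrix* $\Sigma_\delta$, which distributes the protection among the features. Their Appendix F introduces a fast gradient method (FGM) that normalises the gradient and then multiplies it by $\Sigma_\delta$. They find learning curves similar to those of exact training, derive the asymptotics by the replica method, and conjecture that these hold rigorously. A question precedes that conjecture: is the FGM objective an adversarial risk at all, and what does the learner do when it is not?

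Our **main contributions** are the following.

- We prove that four properties of FGM training share one sharp threshold, $\chi=2$: being an adversarial risk, ignoring useless features, generalising at rate $1/\alpha$, and obeying the replica equations (Theorem 3.2). This proves the conjecture for $\chi\le2$ and refutes it for every other defence geometry.
- We solve the masked phase in the presence of a low-variance useless block. The learner makes the step weaker than the best attack by a factor $\frac12\sqrt{\chi+2}$, almost the largest possible (Proposition 4.1).
- We give the boundary of validity of the replica equations in closed form at large sample complexity, with a proof on both sides (Theorem 4.2).

Section 2 defines the model and Section 3 states the main results. Section 4 treats large sample complexity, and Section 5 considers variants of the attack. All proofs are in the Supplementary Materials.

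### Related works

**Adversarial attacks —** Failures of single-step training in networks are studied by Tramèr et al. (2018), Wong et al. (2020) and Andriushchenko and Flammarion (2020). Ortiz-Jiménez et al. (2022) induce them by injecting discriminative features, whereas the features responsible here are independent of the label. Ribeiro et al. (2024) discuss the exactness of the signed step for linear models. Our convexity criterion is elementary, and is analogous to the classical one for anisotropic surface energies (Herring, 1951).

**Exact asymptotics —** The theorems of Taheri et al. (2020), Javanmard and Soltanolkotabi (2022), Tanner et al. (2024) and Vilucchio et al. (2024) concern convex adversarial risks. For non-convex risks with isotropic data and separable penalties, Vilucchio et al. (2025) prove the replica formula under the replicon stability condition, by matching Gordon's bound with message passing. Theorem 3.1 adapts their method to block models in which the loss depends on norms of the weights. Montanari and Saeed (2026) give conditions for a trivial landscape at large $\alpha$, and Montanari and Zhou (2026) study algorithmic thresholds through a Parisi variational problem. These works do not decide the question for FGM, where we find failures at arbitrarily large $\alpha$.

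Stojnic (2013) improved the replica-symmetric bound for the perceptron with sufficiently negative margin by a lifted comparison inequality. Our refutation counts support vectors instead. It is suggested by the link between isostaticity and marginal stability in Franz and Parisi (2016).

## 2 SETTING SPECIFICATION

### 2.1 Block Feature Data Model

Split $\mathbb R^d$ into a fixed number $k$ of blocks of sizes $d_\ell$. We let $n,d\to\infty$ with $n/d\to\alpha$ and $d_\ell/d\to\phi_\ell>0$, and put $\gamma_\ell=\phi_\ell/\alpha$. On block $\ell$, the matrices $\Sigma_x$ and $\Sigma_\delta$ equal $\psi_\ell>0$ and $\Delta_\ell>0$ times the identity. The *defence geometry* is $(\phi_\ell,\Delta_\ell)_\ell$, and
$$\chi=\Delta_{\max}/\Delta_{\min}.$$

The samples are i.i.d., with $x\sim\mathcal N(0,\Sigma_x)$ and $y=\operatorname{sign}(w_0\cdot x+\tau\zeta)$. Here $\zeta\sim\mathcal N(0,1)$ is independent of $x$ and $\tau\ge0$. The teacher $w_0$ is a unit vector whose block $\ell$ has squared norm $t_\ell\ge0$. A block is *useless* if $t_\ell=0$. We write $\rho=\sum_\ell\psi_\ell t_\ell$. Our weights are those of Tanner et al. divided by $\sqrt d$.

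### 2.2 Single-Step Empirical Risk Minimisation

FGM perturbs $x$ by $-\varepsilon y\,\Sigma_\delta w/\|w\|$. This lowers the margin by $\varepsilon h(w)$, where $h(0)=0$ and
$$h(w)=\frac{w^\top\Sigma_\delta w}{\|w\|}=\kappa(w)\|w\|,\qquad \kappa(w)=\frac{w^\top\Sigma_\delta w}{\|w\|^2}.$$
We use the logistic loss $g(u)=\log(1+e^{-u})$ and take $\varepsilon,\lambda>0$. The estimator $\hat w$ is any minimiser of
$$L_n(w)=\frac1n\sum_{i=1}^n g\big(y_i\,w\cdot x_i-\varepsilon h(w)\big)+\frac\lambda2\|w\|^2. \tag{1}$$
The population risk is $L=\mathbb E L_n$.

The FGM perturbations sweep out the boundary of an ellipsoid. The errors under the single step and under the best attack in that ellipsoid are
$$E_{\rm fgm}=\mathbb P\big(y\,w\cdot x\le\varepsilon h(w)\big),\qquad E_{\rm adv}=\mathbb P\big(y\,w\cdot x\le\varepsilon\|\Sigma_\delta w\|\big).$$
We abbreviate "with probability tending to one" to w.h.p. For random variables, $\|\cdot\|$ is the $L^2$ norm.

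## 3 MAIN TECHNICAL RESULTS: EXACT ASYMPTOTICS AND THE THRESHOLD

**Overlaps.** In each block choose a unit vector along the teacher, arbitrarily if the block is useless. Let $m_\ell$ be the component of $\sqrt{\psi_\ell}\,w_\ell$ along it, and $r_\ell$ the norm of the remainder. The overlap of $w$ is $o(w)=(m,r)\in\mathbb R^k\times[0,\infty)^k$. It determines
$$N=\|w\|^2=\sum_\ell\frac{m_\ell^2+r_\ell^2}{\psi_\ell},$$
and likewise $\kappa$, $h$, $L$ and all test errors.

**The potential.** Let $e_\ell=\sqrt{\psi_\ell t_\ell/\rho}$, so that $e\in\mathbb R^k$ is a unit vector. With $\xi,Z\sim\mathcal N(0,I_k)$ and $\zeta$ independent, put
$$S=\xi\operatorname{sign}(\sqrt\rho\,e\cdot\xi+\tau\zeta),\qquad T=m\cdot S+r\cdot Z-\varepsilon h(o),$$
$$\sigma=|r|,\qquad \beta=\sum_\ell r_\ell\sqrt{\gamma_\ell}.$$
The replica-symmetric potential is the following minimum over random variables $F$:
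$$\Psi(o)=\min_{\|F\|\le\beta}\mathbb E\,g(T+F)+\frac\lambda2N. \tag{2}$$

For $V>0$, define the function $f$ by $f(t)=-g'(t+Vf(t))$. If $r\ne0$, there is a unique $V$ with $V\|f(T)\|=\beta$, and $F=Vf(T)$ attains the minimum (Appendix A.1). We write $f$ for $f(T)$, and set $U=T+Vf$ and $\hat v=-\mathbb Ef'(T)$. The stationarity conditions of $\Psi$ are
$$\mathbb E[fS_\ell]=\Lambda_\ell m_\ell,\qquad \sqrt{\gamma_\ell}\,\|f\|=(\hat v+\Lambda_\ell)\,r_\ell,\qquad \Lambda_\ell=\frac1{\psi_\ell}\Big(\lambda+\frac{\varepsilon\,\mathbb Ef}{\sqrt N}(2\Delta_\ell-\kappa)\Big). \tag{3}$$

These are the saddle-point equations of the FGM free energy in Tanner et al. (2024, Appendix I), written block by block. Their ridge is $\alpha\lambda$, and their conjugate variables are
$$\hat V=\alpha\hat v,\qquad \hat q=\alpha\|f\|^2,\qquad \hat P=2\alpha\varepsilon\,\mathbb Ef/\sqrt N,\qquad \hat N=-\kappa\hat P/2.$$
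Their Gaussian integral over the weights converges when all $\hat v+\Lambda_\ell>0$, that is, when all $r_\ell>0$.

A *solution* is either $o=0$ or a point satisfying (3). A point is *stable* if $r=0$ or if it satisfies the replicon condition
$$R(o):=\sigma^2\,\mathbb E[f'(T)^2]/\|f\|^2\le1.$$

Let $\mathcal P=\{(o,\Psi(o)):o\text{ is a solution}\}$. The replica prediction is *correct* if the distance from $(o(\hat w),L_n(\hat w))$ to $\mathcal P$ tends to zero in probability. It is *wrong* if this distance exceeds a positive constant w.h.p. A wrong prediction therefore cannot be repaired by choosing another solution.

**Theorem 3.1.** *If some minimiser of $\Psi$ is stable, then*
$$\min L_n\to\min\Psi,\qquad \operatorname{dist}\big(o(\hat w),\operatorname{argmin}\Psi\big)\to0$$
*in probability, and the replica prediction is correct. If $\chi\le2$, the minimiser of $\Psi$ is unique and stable.*

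In the next theorem, a *problem* is a choice of $(\psi_\ell,t_\ell)_\ell$, $\tau$, $\varepsilon$ and $\lambda$.

**Theorem 3.2.** *For every defence geometry, the following are equivalent.*

1. *$\chi\le2$.*
2. *There is a compact $K\subset\mathbb R^d$ such that, for all $w,x,y$ and $\varepsilon$,*
$$g\big(y\,w\cdot x-\varepsilon h(w)\big)=\max_{\delta\in\varepsilon K}g\big(y\,w\cdot(x+\delta)\big).$$
3. *In every problem, the minimisers of $L$ vanish on the useless blocks.*
4. *In every problem there is $C$ such that, for each $\alpha$, $L(\hat w)-L_n(\hat w)\le C/\alpha$ w.h.p.*
5. *In every problem and for each $\alpha$, the replica prediction is correct.*

*If $\chi\le2$, one can take*
$$K=\bigcup_{0\le c\le\Delta_{\min}}2\sqrt c\,(\Sigma_\delta-cI)^{1/2}\,\mathbb B, \tag{4}$$
*where $\mathbb B$ is the closed unit ball. If $\chi>2$, there are problems in which the gap in 4 is at least a positive constant times $\alpha^{-1/2}$ for all large $\alpha$. There are also problems with all $t_\ell>0$ in which the replica prediction is wrong.*

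The threshold is visible in (3). FGM penalises block $\ell$ in proportion to $2\Delta_\ell-\kappa$. When $\chi>2$ this can be negative, so that weight on a weakly defended block is rewarded. The FGM experiments of Tanner et al. use $\chi\in\{1,2\}$, which is consistent with the similarity to exact training that they report.

## 4 BEYOND THE THRESHOLD IN THE LARGE SAMPLE COMPLEXITY REGIME

### 4.1 Masking the Gradient with Useless Features

As $\alpha\to\infty$, after $d\to\infty$, the overlap of $\hat w$ approaches the set of minimisers of $L$ (Appendix A.4). We therefore study $L$. Suppose that the first $k-1$ blocks have $\Delta_\ell=1$. On these blocks alone, FGM is exact $\ell_2$ adversarial training with radius $\varepsilon$. Now add one useless block.

**Proposition 4.1.** *Let $t_k=0$, $\Delta_k=1/\chi$ with $\chi>2$, and $\tau>0$. Write $w=(u,u')$, where $u'$ is the last block. Assume*
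$$\varepsilon_{\rm eff}:=\frac{2\sqrt{\chi-1}}{\chi}\,\varepsilon<\|\mathbb E[yx]\|.$$
*Let $u^\circ$ minimise the exact adversarial risk $L^{\rm ex}(u)=\mathbb E\,g(y\,u\cdot x-\varepsilon_{\rm eff}\|u\|)$ on the first $k-1$ blocks. As $(\psi_k,\lambda)\to0$, every minimiser of $L$ satisfies*
$$u\to u^\circ,\qquad \frac{\|u'\|^2}{\|u\|^2}\to\chi-2,\qquad \frac{\|\Sigma_\delta w\|}{h(w)}\to\frac{\sqrt{\chi+2}}2.$$

By Kantorovich's inequality, the last ratio is at most $\frac12\sqrt{\chi+2+1/\chi}$ for any vector. Training thus comes close to the worst case for the attack.

For example, take one useful block with $\psi_1=1$, and $\varepsilon_{\rm eff}=\chi^{-1/4}$. By symmetry $u^\circ$ is a positive multiple of the teacher. For large $\chi$ and small $\tau$, the limit of $E_{\rm fgm}$ is then close to $0$, while that of $E_{\rm adv}$ is close to $1$.

### 4.2 The Line Where the Replica Equations Fail

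Let $I_j(z)=\mathbb E(z-G)_+^j$ for $G\sim\mathcal N(0,1)$. The equation $I_3=3I_1$ has a unique root $z_*\approx0.639$. Define
$$c_*=\sqrt{\frac\pi2}\,\frac{z_*}{I_1(z_*)}\approx1.004,\qquad \kappa_0=\sum_\ell t_\ell\Delta_\ell,\qquad \bar\Delta=\frac{\sum_\ell\phi_\ell\Delta_\ell/\psi_\ell}{\sum_\ell\phi_\ell/\psi_\ell}.$$
Here $\kappa_0$ is the protection given to the teacher, and $\bar\Delta$ is the average protection weighted by inverse variance. The scale $c_*\sqrt\rho/\alpha$ is the large-$\alpha$ maximal margin of noiseless data (compare Opper et al., 1990). We let the attack remove a fraction $\nu$ of it.

**Theorem 4.2.** *Let $\tau=0$, fix $\nu\in(0,1)$, and put*
$$\varepsilon=\frac{\nu c_*\sqrt\rho}{\kappa_0\,\alpha},\qquad \Gamma=2\nu\Big(1-\frac{\bar\Delta}{\kappa_0}\Big).$$
*For every sufficiently large $\alpha$ there is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$:*

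*(a) if $\Gamma<1$, the minimisers of $\Psi$ are stable and the replica prediction is correct;*

*(b) if $\Gamma>1$, the replica prediction is wrong, and $\min L_n\ge\min\Psi+\eta$ w.h.p. for some $\eta>0$.*

Case (b) occurs for some $\nu$ exactly when $\kappa_0>2\bar\Delta$. For isotropic data, this says that the teacher is defended more than twice as strongly as the average feature. Case (a) includes non-convex risks with arbitrarily large $\chi$.

The error in (b) is not confined to the training risk. For a set of ridge values of positive measure, the minimiser of $\Psi$ also mispredicts $\|\hat w\|^2$ (Appendix B.4).

## 5 ADDITIONAL EXPLORATIONS

**Other normalisations.** The number $2$ is the exponent of the norm used for the step. Take the steepest step of unit $\ell_p$ norm, with $1<p<\infty$ and $1/p+1/q=1$, and multiply it by $\Sigma_\delta$. Then $h$ becomes
$$h_p(w)=\sum_j(\Sigma_\delta)_{jj}|w_j|^q\big/\|w\|_q^{q-1}.$$

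**Proposition 5.1.** *The function $h_p$ is convex, and hence the support function of an attack set, if and only if $\chi\le p$.*

**Freezing the perturbation.** Our results concern the minimiser of (1), as does the conjecture. Implementations often treat the perturbation as a constant when differentiating. This changes the estimator.

**Proposition 5.2.** *Suppose that $w\ne0$ is a fixed point of that scheme:*
$$\frac1n\sum_i g'\big(y_i\,w\cdot x_i-\varepsilon h(w)\big)\Big(y_ix_i-\varepsilon\frac{\Sigma_\delta w}{\|w\|}\Big)+\lambda w=0.$$
*Put $\varepsilon'=\varepsilon\sqrt{\kappa(w)}$. Then $w$ is the unique minimiser of the exact adversarial risk*
$$v\mapsto\frac1n\sum_ig\Big(y_i\,v\cdot x_i-\varepsilon'\sqrt{v^\top\Sigma_\delta v}\Big)+\frac\lambda2\|v\|^2.$$
*The same holds with expectations in place of averages, and $w$ then vanishes on the useless blocks.*

Masking by useless features therefore requires optimising through the attack, and freezing the perturbation removes it for every $\chi$.

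**What remains open.** We do not identify the limit of $\min L_n$ in Theorem 4.2(b), and we do not estimate the size of $\eta$. The case $\Gamma=1$ is not treated.

# Supplementary Materials

Appendix A bounds the empirical risk at fixed overlap and proves Theorem 3.1. Appendix B proves Theorem 4.2. Appendix C proves Theorem 3.2 and the three propositions.

## A HIGH-DIMENSIONAL ASYMPTOTICS

### A.1 Properties of the potential

We use $0<-g'<1$ and $0<g''\le\frac14$. Implicit differentiation gives
$$J:=-Vf'(T)=\frac{Vg''(U)}{1+Vg''(U)}\in(0,1),\qquad R=\frac{\sigma^2\,\mathbb EJ^2}{\beta^2}.$$
As $V$ increases, $U-T=Vf$ increases continuously and strictly from $0$ to $\infty$. So $V\|f\|=\beta$ has a unique root when $r\ne0$. Convexity of $g$ gives, for every $X$,
$$g(X)\ge g(U)+f\,(U-X)=g(U)+\frac{(X-U)^2+(U-T)^2-(X-T)^2}{2V}. \tag{5}$$
Taking expectations shows that $F=Vf$ is optimal in (2).

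Let $\mathcal M_V(t)=\min_u\{g(u)+(u-t)^2/2V\}$, so that $\mathcal M_V'=-f$. Then
$$\Psi=\max_{V>0}\Big\{\mathbb E\mathcal M_V(T)-\frac{\beta^2}{2V}\Big\}+\frac\lambda2N.$$
The envelope theorem and Gaussian integration by parts give, for $r\neq0$,
$$\partial_{m_\ell}\Psi=\Lambda_\ell m_\ell-\mathbb E[fS_\ell],\qquad \partial_{r_\ell}\Psi=(\hat v+\Lambda_\ell)r_\ell-\sqrt{\gamma_\ell}\|f\|.$$
Since $T$ and $\beta$ are homogeneous of degree one in $o$, the radial derivative at a nonzero solution gives
$$\lambda N=\mathbb E[fT]+\beta\|f\|=\mathbb E[fU]. \tag{6}$$

The function $\Psi$ is locally Lipschitz and coercive. Its minimisers are solutions, because no nonzero boundary point is a minimiser. Indeed, if $r\ne0$ and $r_\ell=0$, then $\partial_{r_\ell}\Psi<0$. If $r=0$ and $m\ne0$, taking $r_1=\eta$ and $F=\beta$ changes the objective by $\eta\sqrt{\gamma_1}\,\mathbb Eg'(T)+O(\eta^2)$, which is negative for small $\eta$.

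### A.2 Lower bound at fixed overlap

Let $\mathcal E_n(o)=\min\{L_n(w):o(w)=o\}$. At overlap $o$, the vector of margins $u_i(w)=y_i\,w\cdot x_i-\varepsilon h(w)$ equals $\mathbf s+\mathbf Gv$, where:

- the $s_i$ are i.i.d. copies of $s=m\cdot S-\varepsilon h(o)$;
- $\mathbf G$ is an independent $n\times(d-k)$ standard Gaussian matrix;
- $v$ ranges over the product of spheres $\{\|v_\ell\|=r_\ell\}$.

The data matrix has norm $O(\sqrt n)$ w.h.p., and $h$ is Lipschitz. Changing $o$ with the directions of the $v_\ell$ held fixed shows that $\mathcal E_n$ is w.h.p. Lipschitz on bounded sets, with a constant independent of $n$. If $r=0$, the law of large numbers gives $\mathcal E_n(o)\to\Psi(o)$.

**Lemma A.1.** *Fix $o$ with $r\ne0$, a bounded $1$-Lipschitz function $\varphi$, and $\eta>0$. W.h.p., every $w$ with overlap $o$ satisfies*
$$L_n(w)>\Psi(o)+\frac1{2V}\Big(\frac1n\sum_i\varphi(u_i(w))-\mathbb E\varphi(U)\Big)^2-\eta.$$

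*Proof.* We use Gordon's inequality (Gordon, 1988; Thrampoulidis et al., 2014). Consider a min-max over compact sets of $z^\top\mathbf Gv$ plus a continuous deterministic term, with $v$ among the minimising variables. The probability that its value is at most $c$ is at most twice the corresponding probability with $z^\top\mathbf Gv$ replaced by $\|v\|\,\mathbf g\cdot z+\|z\|\,\mathbf h\cdot v$. Here $\mathbf g,\mathbf h$ are independent standard Gaussian vectors. No convexity is required.

Condition on $\mathbf s$ and apply this to $\min_{v,\,X\in A}\max_{\|z\|\le1}z^\top(\mathbf s+\mathbf Gv-X)$ with $c=0$. For compact $A$, and by exhaustion for closed $A$,
$$\mathbb P(\exists v:\mathbf s+\mathbf Gv\in A)\le2\,\mathbb P\Big(\operatorname{dist}(\mathbf s+\sigma\mathbf g,A)\le\sum_\ell r_\ell\|\mathbf h_\ell\|\Big).$$

Let $A$ be the set of margin vectors violating the lemma. The $T_i=s_i+\sigma\mathbf g_i$ are i.i.d. copies of $T$; put $U_i=T_i+Vf(T_i)$. Also $\sum_\ell r_\ell\|\mathbf h_\ell\|=\sqrt n(\beta+o(1))$. By (5) and the law of large numbers, uniformly over $X$ within this distance of $(T_i)$,
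$$\frac1n\sum_ig(X_i)\ge\mathbb Eg(U)+\frac1{2Vn}\sum_i(X_i-U_i)^2-o(1).$$
Moreover $\frac1n\sum_i(X_i-U_i)^2\ge\big(\frac1n\sum_i\varphi(X_i)-\mathbb E\varphi(U)\big)^2-o(1)$. So w.h.p. no such $X$ lies in $A$. ∎

Taking $\varphi=0$ and a finite net of overlaps, we obtain
$$\mathcal E_n\ge\Psi-\eta\quad\text{w.h.p., uniformly on bounded sets.} \tag{7}$$

### A.3 Upper bound by message passing

For $r\ne0$ define
$$\mathcal C(\varrho)=\mathbb E\big[f(s+\sigma G)f(s+\sigma G')\big]/\|f\|^2,$$
where $G,G'$ are standard Gaussians with correlation $\varrho$, independent of $s$. Set $\varrho_1=0$ and $\varrho_{j+1}=\mathcal C(\varrho_j)$.

**Lemma A.2.** *Let $T_j=s+\sigma G$ and $T_{j-1}=s+\sigma G'$, where $G,G'$ have correlation $\varrho_j$. For every $j\ge1$ and $\eta>0$, w.h.p.*
$$\mathcal E_n(o)\le\mathbb E\,g\big(T_j+Vf(T_{j-1})\big)+\tfrac\lambda2N+\eta. \tag{8}$$
*If $o$ is stable, then $\mathcal E_n(o)\to\Psi(o)$ in probability.*

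*Proof.* Let $D$ be the diagonal matrix with entry $c_\ell=r_\ell/(\sqrt{\gamma_\ell}\|f\|)$ on block $\ell$. Then $V_n:=\operatorname{tr}D/n\to\beta/\|f\|=V$. Take $q^0$ constant on each block, with $\|q^0_\ell\|^2=nr_\ell^2$, and iterate
$$b^j=\frac{\mathbf Gq^j}{\sqrt n}-V_nf(\mathbf s+b^{j-1}),\qquad q^{j+1}=D\Big(\frac{\mathbf G^\top f(\mathbf s+b^j)}{\sqrt n}-\frac1n\sum_if'(s_i+b_i^j)\,q^j\Big),$$
omitting the term $V_nf$ when $j=0$.

State evolution for Lipschitz iterations (Bayati and Montanari, 2011; Berthier et al., 2020) states the following. Empirical averages of pseudo-Lipschitz functions of $(s_i,b_i^0,\dots,b^j_i)$ converge to expectations in which $(b^0,\dots,b^j)$ is centred Gaussian and independent of $s$. Its covariances are $\lim q^j\cdot q^{j'}/n$, where
$$\frac{q^{j+1}\cdot q^0}n\to0,\qquad \frac{q_\ell^{j+1}\cdot q_\ell^{j'+1}}n\to\gamma_\ell c_\ell^2\,\mathbb E\big[f(s+b^j)f(s+b^{j'})\big].$$

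By induction, $\|q^j_\ell\|^2/n\to r_\ell^2$, and $b^j,b^{j-1}$ have variance $\sigma^2$ and correlation $\varrho_j$. The vector $v=q^j/\sqrt n$ has margins $\mathbf s+b^j+V_nf(\mathbf s+b^{j-1})$. Rescaling its blocks to the exact norms $r_\ell$ changes the risk by $o(1)$. This proves (8).

The rest follows Bolthausen (2014). By the Hermite expansion, $\mathcal C$ is a power series with nonnegative coefficients, and $\mathcal C(0)>0$, $\mathcal C(1)=1$, $\mathcal C'(1)=R$. If $R\le1$, such a series has no fixed point in $[0,1)$. Hence $\varrho_j\uparrow1$, and the right side of (8) tends to $\Psi(o)+\eta$. Combine this with (7). ∎

### A.4 Proof of Theorem 3.1

Comparison with $w=0$ gives $\|\hat w\|^2\le2g(0)/\lambda$. If some minimiser of $\Psi$ is stable, then (7) and Lemma A.2 give, w.h.p.,
$$\Psi(o(\hat w))-\eta\le L_n(\hat w)\le\min\Psi+\eta.$$
This proves the first assertion.

For $0\le c\le\Delta_{\min}$ we have
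$$2\sqrt{c\,w^\top(\Sigma_\delta-cI)w}=2\|w\|\sqrt{c(\kappa-c)}\le h(w), \tag{9}$$
with equality at $c=\kappa/2$. If $\chi\le2$, this value of $c$ is always allowed. So $h$ is a maximum of seminorms, and is convex. The objective and the constraint in (2) are then jointly convex in $(o,F)$. Thus $\Psi$ is strongly convex and has a unique minimiser.

If this minimiser is nonzero, then $\Lambda_\ell\ge\lambda/\psi_\ell>0$, and (3) gives $c_\ell=1/(\hat v+\Lambda_\ell)<1/\hat v$. Also $\mathbb EJ^2\le\mathbb EJ=V\hat v$ and $\sum_\ell\gamma_\ell c_\ell=V$. Therefore
$$R=\frac{\mathbb EJ^2}{V^2}\sum_\ell\gamma_\ell c_\ell^2<\frac{\hat v}V\cdot\frac V{\hat v}=1.\qquad∎$$

For any $\chi$ we have $\Psi\ge L-\beta$. Hence (7) also gives $L(\hat w)\le\min L+O(\alpha^{-1/2})$ w.h.p., as used in Section 4.1.

## B LARGE SAMPLE COMPLEXITY ASYMPTOTICS

Throughout this appendix, $\tau=0$.

### B.1 Counting support vectors

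**Lemma B.1.** *For $1/\alpha<\omega_0<1$ there is $\eta_0=\eta_0(\alpha,\omega_0)>0$ with the following property. Fix $o$ with $r\ne0$, and $b\in\mathbb R$. W.h.p., no $w$ with overlap $o$ has $\omega_0n$ or more margins in $[b-\eta_0\sigma,\,b+\eta_0\sigma]$.*

*Proof.* Rescale so that $\sigma=1$, and choose $\omega_1\in(1/\alpha,\omega_0)$. W.h.p. $\|\mathbf G\|\le C\sqrt n$, with $C=C(\alpha)$. Put $C'=C/\sqrt{\omega_0-\omega_1}$. Take an $\eta_0$-net of the unit sphere of size at most $(3/\eta_0)^d$.

Suppose $v$ violates the claim, and let $v'$ be the nearest net point. At most $(\omega_0-\omega_1)n$ coordinates of $\mathbf G(v-v')$ exceed $C'\eta_0$ in absolute value. So $\mathbf s+\mathbf Gv'$ has at least $\omega_1n$ coordinates within $(C'+1)\eta_0$ of $b$. Given $\mathbf s$, the coordinates are independent, with density at most $1/2$. The probability that some net point does this is therefore at most
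$$2^n(3/\eta_0)^d\big((C'+1)\eta_0\big)^{\omega_1n}.$$
Since $\omega_1>1/\alpha$, this tends to zero for small $\eta_0$. ∎

Call a point $o$ with $r\ne0$ *overcrowded* if, for some $b$ and $\omega_0>1/\alpha$,
$$\mathbb P\big(|U-b|\le\eta_0(\alpha,\omega_0)\,\sigma/2\big)>\omega_0.$$
At such a point, take a Lipschitz $\varphi:\mathbb R\to[0,1]$ that equals $1$ within $\eta_0\sigma/2$ of $b$ and $0$ beyond $\eta_0\sigma$. By Lemma B.1, w.h.p. its average over the margins is at most $\omega_0<\mathbb E\varphi(U)$, for every $w$ with overlap $o$. Lemma A.1, applied to a multiple of $\varphi$, gives
$$o\text{ overcrowded}\ \Longrightarrow\ \mathcal E_n(o)\ge\Psi(o)+\eta\ \text{ w.h.p., for some }\eta>0. \tag{10}$$

### B.2 The hard-margin limit

In this subsection $\alpha$ and $\varepsilon$ are fixed. A bar denotes a quantity evaluated at $\bar o$.

**Lemma B.2.** *Let $o_j$ be overlaps with nonzero $r$. Suppose $a_j\to\infty$, $o_j/a_j\to\bar o\ne0$ and $\mathbb Eg(U_j)\to0$. Then $\bar r\ne0$, the root $\mu$ of $\|(\mu-\bar T)_+\|=\bar\beta$ is nonnegative, and in $L^2$*
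$$U_j/a_j\to\max(\bar T,\mu),\qquad J_j\to\mathbb 1\{\bar T<\mu\}.$$
*In particular $R(o_j)\to\bar\sigma^2\omega/\bar\beta^2$, where $\omega=\mathbb P(\bar T<\mu)$.*

*Proof.* The negative parts satisfy $(U_j)_-\le g(U_j)$ and $(U_j)_-\le|T_j|$. Dominated convergence gives $\|(U_j)_-\|/a_j\to0$, and hence $\|\bar T_-\|\le\bar\beta$. Since $h(\bar o)>0$ and the support of $(S,Z)$ contains $0$, the left side is positive. So $\bar r\ne0$.

Since $-g'\le\min(g,1)$, we have $\|f_j\|\to0$. Thus $A_j:=V_j/a_j\to\infty$. Pass to a subsequence along which $\mu_j:=(\log A_j)/a_j\to\mu\in[0,\infty]$. In the variables $u=U_j/a_j$ and $t=T_j/a_j$, the equation defining $U_j$ reads
$$u-t=\big(A_j^{-1}+e^{a_j(u-\mu_j)}\big)^{-1}.$$
The right side decreases in $u$. It tends to $\infty$ for $u<\mu$ and to $0$ for $u>\mu$. So the $1$-Lipschitz maps $t\mapsto u$ converge pointwise to $\max(t,\mu)$. Fatou's lemma excludes $\mu=\infty$, because $\|U_j-T_j\|/a_j\to\bar\beta$. We obtain $L^2$ convergence and $\|(\mu-\bar T)_+\|=\bar\beta$. This determines $\mu$, so the whole sequence converges.

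Finally, $V_jg''(U_j)=a_j(u-t)(1-f_j)$, with $f_j=(u-t)/A_j$. This tends to $\infty$ on $\{\bar T<\mu\}$. On $\{\bar T>\mu\}$ it is at most $a_je^{-a_j(u-\mu_j)}\to0$. As $\bar T$ has a density, the limit of $J_j$ follows. ∎

Now let $o_j$ be solutions, for arbitrary ridge values $\lambda_j$, with $\Psi(o_j)\to0$. Put $a_j=\sqrt{N(o_j)}$. Jensen's inequality gives $\mathbb Eg(U_j)\ge g(Ca_j)$, so $a_j\to\infty$. Lemma B.2 applies along a subsequence. With $F=(\mu-\bar T)_+$, it gives $V_jf_j/a_j\to F$ and $V_j\hat v_j\to\omega$. By (6), $V_j\lambda_j\to\mu\,\mathbb EF$.

Multiply (3) by $V_j/a_j$, take the limit, and drop the bars. With $M=\mu+\varepsilon\kappa$, we obtain the *hard-margin system*
$$\begin{gathered}
N=1,\qquad M\ge\varepsilon\kappa,\qquad F=(M-m\cdot S-r\cdot Z)_+,\qquad \|F\|=\beta>0,\qquad \omega=\mathbb P(F>0),\\
\mathbb E[FS_\ell]=b_\ell m_\ell,\qquad \sqrt{\gamma_\ell}\|F\|=(\omega+b_\ell)r_\ell,\qquad b_\ell=\frac{\mathbb EF}{\psi_\ell}\big(M+2\varepsilon(\Delta_\ell-\kappa)\big).
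\end{gathered} \tag{11}$$
Here $\omega$ is the predicted fraction of support vectors. All $\omega+b_\ell$ are positive. Substituting the $r_\ell$ into $\beta$ and $\sigma$ yields
$$\sum_\ell\frac{\gamma_\ell}{\omega+b_\ell}=1,\qquad \lim_jR(o_j)=\frac{\sigma^2\omega}{\|F\|^2}=1-\sum_\ell\frac{\gamma_\ell b_\ell}{(\omega+b_\ell)^2}. \tag{12}$$
By Jensen's inequality, the first identity implies
$$\omega\ge\frac1\alpha-\sum_\ell\phi_\ell b_\ell. \tag{13}$$

### B.3 Solving the hard-margin system at large $\alpha$

The ratio $I_3(z)/I_1(z)$ is the mean of $u^2$ under the density proportional to $ue^{zu-u^2/2}$ on $(0,\infty)$. It is therefore strictly increasing. It equals $2$ at $z=0$ and diverges as $z\to\infty$. So $z_*$ is unique and positive.

Let $\xi_0,G$ be independent standard Gaussians, and let $F=(M-m_0|\xi_0|-\varsigma G)_+$ with $m_0,\varsigma>0$. Suppose $\varsigma/m_0\to0$ and $M/\varsigma\to z$. The substitution $|\xi_0|=\varsigma u/m_0$ and dominated convergence give
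$$\mathbb E\big[F^j\mathbb 1\{F>0\}\big]\sim\sqrt{\frac2\pi}\,\frac{\varsigma^{j+1}}{m_0}\,\frac{I_{j+1}(z)}{j+1},\qquad j=0,1,2. \tag{14}$$

**Lemma B.3.** *Take $\varepsilon$ as in Theorem 4.2 and $\alpha$ sufficiently large. If $\Gamma<1$, every solution of (11) has $\sigma^2\omega/\|F\|^2<1$. If $\Gamma>1$, every solution of (11) has $\omega>1/\alpha$.*

*Proof.* Consider any sequence of solutions with $\alpha\to\infty$. Write $m=m_0e+m_\perp$ with $m_\perp\perp e$, and put $\varsigma^2=|m_\perp|^2+\sigma^2$. Since $\tau=0$, the variable $F$ has the form above. Cauchy–Schwarz gives $\|F\|^2=\beta^2\le\sigma^2/\alpha$.

*Scales.* If $m_0\le0$, then $\|F\|^2\ge\varsigma^2/2$, which is impossible for $\alpha>2$. So $m_0>0$. On the event $\{m_0|\xi_0|\le\varsigma,\ G\le-2\}$ we have $F\ge\varsigma$. This event therefore has probability at most $1/\alpha$, whence $\varsigma/m_0=O(1/\alpha)$. From $N=1$ we get $m_0\to\sqrt\rho$ and $\kappa\to\kappa_0$.

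By Jensen's inequality, for some $c>0$,
$$c\min(M,1)^3\le\mathbb E(M-m_0|\xi_0|)_+^2\le\|F\|^2\le\sigma^2/\alpha=O(\alpha^{-3}).$$
Together with $M\ge\varepsilon\kappa$, this shows that $M$, $\sigma$ and $\varsigma$ are all of exact order $1/\alpha$.

*Constants.* Pass to a subsequence along which $M/\varsigma\to z$ and $\alpha\varsigma/m_0\to\varsigma_0$. By (14), $\omega\asymp\alpha^{-1}$ and $\mathbb EF\asymp\alpha^{-2}$, so $b_\ell=O(\alpha^{-3})$. Then (12) gives $\alpha\omega\to1$ and $\sigma^2\sim\alpha\|F\|^2$.

By Gaussian integration by parts, the projection of $\mathbb E[FS]$ on $e^\perp$ is $-\omega m_\perp$. So (11) gives $|m_\perp|=O(\alpha^{-2})$, and $\sigma\sim\varsigma$. Now (14) with $j=0$ and $j=2$ yields
$$\sqrt{2/\pi}\,\varsigma_0I_1(z)=1=\sqrt{2/\pi}\,\varsigma_0I_3(z)/3.$$
Thus $z=z_*$, and $\alpha M\to c_*\sqrt\rho$ along the whole sequence.

*Signs.* It follows that
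$$\frac{\alpha b_\ell}{\mathbb EF}\to\frac{c_*\sqrt\rho}{\psi_\ell}\Big(1-2\nu+\frac{2\nu\Delta_\ell}{\kappa_0}\Big).$$
The $\phi$-weighted sum of these limits is $c_*\sqrt\rho\,(1-\Gamma)\sum_\ell\phi_\ell/\psi_\ell$. Since $b_\ell/\omega\to0$, both $\sum_\ell\phi_\ell b_\ell$ and $\sum_\ell\gamma_\ell b_\ell/(\omega+b_\ell)^2$ eventually have the sign of $1-\Gamma$. Apply (12) and (13). ∎

**Lemma B.4.** *Take $\varepsilon$ as in Theorem 4.2 and $\alpha$ sufficiently large. For each $c>0$ and all sufficiently small $\lambda$, we have $\min\Psi<c$, and $\min L_n<c$ w.h.p.*

*Proof.* For $z>z_*$ put $\varsigma_0=3\sqrt{\pi/2}/I_3(z)$. As $z\downarrow z_*$ we have $z\varsigma_0\to c_*$. Fix $z>z_*$ with $z\varsigma_0>\nu c_*$. Define $\bar o$ by
$$\bar m=\sqrt\rho\,e,\qquad \bar r_\ell=\bar\sigma\sqrt{\phi_\ell},\qquad \bar\sigma=\varsigma_0\sqrt\rho/\alpha,$$
so that $\bar\beta^2=\bar\sigma^2/\alpha$. Let $\mu$ solve $\|(\mu-\bar T)_+\|=\bar\beta$, and put $M=\mu+\varepsilon h(\bar o)$ and $\omega=\mathbb P(\bar T<\mu)$. By (14) and monotonicity in $M$, we have $M/\bar\sigma\to z$ as $\alpha\to\infty$. Consequently
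$$\alpha\mu\to\sqrt\rho\,(z\varsigma_0-\nu c_*)>0,\qquad \alpha\omega\to3I_1(z)/I_3(z)<1.$$

Fix $\alpha$ large enough that $\mu>0$ and $\alpha\omega<1$. At the overlap $a\bar o$, the choice $F=a(\mu-\bar T)_+$ in (2) gives $\mathbb Eg(U)\le g(a\mu)$, which tends to zero as $a\to\infty$. By Lemma B.2, $R(a\bar o)\to\alpha\omega<1$. Choose $a$ large and then $\lambda$ small. Then $a\bar o$ is stable and $\Psi(a\bar o)<c$. Lemma A.2 concludes. ∎

### B.4 Proof of Theorem 4.2

Fix $\alpha$ large enough for Lemmas B.3 and B.4.

(a) Suppose that $\Psi$ had unstable minimisers along a sequence $\lambda_j\to0$. Their values tend to zero by Lemma B.4. By Appendix B.2, they yield a solution of (11) with $\sigma^2\omega/\|F\|^2\ge1$. This contradicts Lemma B.3. Now apply Theorem 3.1.

(b) We claim that for some $c\in(0,g(0))$, every solution with $\Psi\le c$ is overcrowded, whatever $\lambda$ is. Otherwise, take solutions $o_j$ that are not overcrowded, with $\Psi(o_j)\to0$. Along a subsequence, $U_j/a_j$ converges in $L^2$ to a variable with an atom of mass $\omega$ at $\mu$, and $\sigma_j/a_j$ has a positive limit. By Lemma B.3, $\omega>1/\alpha$. Fix $\omega_0\in(1/\alpha,\omega)$ and take $b=a_j\mu$. Then $o_j$ is overcrowded for large $j$, a contradiction.

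By Lemma B.4, for small $\lambda$ we have $\min\Psi<c/2$, and $\min L_n<c/2$ w.h.p. Fix such a $\lambda$, and let $\mathcal K$ be the set of solutions with $\Psi\le c$. This set is bounded and stays away from $0$. On it $\hat v\le\frac14$, the $\Lambda_\ell$ are bounded, and $\|f\|$ is bounded below because $\|U\|$ is bounded. By (3), the $r_\ell$ are bounded below. So $\mathcal K$ is compact.

By (10), the Lipschitz bounds and a finite cover, there is $\eta>0$ such that w.h.p.
$$\mathcal E_n\ge\Psi+\eta\quad\text{on a fixed neighbourhood of }\mathcal K.$$
This keeps $(o(\hat w),L_n(\hat w))$ away from the points of $\mathcal P$ lying over $\mathcal K$. All other points of $\mathcal P$ have $\Psi>c$, whereas $L_n(\hat w)<c/2$. So the prediction is wrong. Outside the neighbourhood, $\Psi$ exceeds its minimum by a positive constant, and (7) gives the strict gap between the two minima. ∎

**The norm is also mispredicted.** As functions of the ridge $\lambda'$, both $\min L_n$ and $\min\Psi$ are concave. Almost everywhere, their derivatives are $\|\hat w\|^2/2$ and $N/2$, with $N$ evaluated at any minimiser of $\Psi$. The loss terms are Lipschitz, so both minima lie in $[g(0)-C/\lambda',\,g(0)]$ w.h.p. Suppose that $\|\hat w\|^2\to N$ in probability for almost every $\lambda'>\lambda$. Bounded convergence on $[\lambda,\lambda'']$, followed by $\lambda''\to\infty$, would give $\min L_n\to\min\Psi$ at $\lambda$. This contradicts (b).

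## C THE THRESHOLD AND GRADIENT MASKING

### C.1 Proof of Theorem 3.2

**Suppose $\chi\le2$.** By (9), $h$ is the support function of the symmetric compact set (4). As $g$ is decreasing, 2 follows.

The risk $L$ is strongly convex, and is invariant under changing the sign of a useless block. This gives 3. Theorem 3.1 gives 5.

By Theorem 3.1, the gap in 4 converges to $L-\Psi\le\beta$, evaluated at the minimiser of $\Psi$. If that minimiser is $0$, then $\beta=0$. Otherwise (3) gives
$$\beta=\sum_\ell\frac{\gamma_\ell\|f\|}{\hat v+\Lambda_\ell}\le\frac{\psi_{\max}}{\lambda\alpha}.$$
This proves 4.

**Suppose $\chi>2$.** Let $v_+$ and $v_-$ be unit vectors in blocks with $\Delta_\ell=\Delta_{\max}$ and $\Delta_\ell=\Delta_{\min}$ respectively. Then
$$h\big(v_+\pm\sqrt{\chi-2}\,v_-\big)=2\Delta_{\min}\sqrt{\chi-1}<\Delta_{\max}=h(v_+). \tag{15}$$
So $h$ is not convex. Since 2 would make $h$ a support function, 2 fails.

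For 3, take $w_0=v_+$, so that all other blocks are useless. The parameters $\psi_\ell,\tau,\lambda$ may be arbitrary. We have $\mathbb E[yx]=\mathcal Uw_0$ for some $\mathcal U>0$. Choose
$$\frac{\mathcal U}{\Delta_{\max}}\le\varepsilon<\frac{\mathcal U}{2\Delta_{\min}\sqrt{\chi-1}}.$$
If $w$ vanishes on the useless blocks, its expected margin is at most $(\mathcal U-\varepsilon\Delta_{\max})\|w\|\le0$. Jensen's inequality then gives $L(w)\ge g(0)$. The vectors on the left of (15) have positive expected margin, so their small positive multiples have $L<g(0)$. Every minimiser therefore uses a useless block, and 3 fails.

For 4, keep this problem. By rotation invariance within the useless blocks, $L$ has a minimiser whose overlap $o$ has $r\ne0$. Hold $o$ fixed and let $\alpha\to\infty$. Then $\beta\asymp\alpha^{-1/2}$ and $f(T)\to-g'(T)$ in $L^2$, so $V\asymp\alpha^{-1/2}$. Taylor's inequality gives
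$$\mathbb E\,g\big(T_1+Vf(T_0)\big)\le\mathbb Eg(T)+V\,\mathbb E\big[g'(T_1)f(T_0)\big]+V^2/8.$$
The coefficient of $V$ tends to $-\mathbb E[g'(T_1)g'(T_0)]<0$. By (8) with $j=1$, there is $c>0$ such that for all large $\alpha$, w.h.p.
$$L_n(\hat w)\le\min L-c/\sqrt\alpha\le L(\hat w)-c/\sqrt\alpha.$$
So 4 fails.

For 5, choose all $t_\ell>0$, with nearly all the mass on the block of $v_+$. Make the variance of the block of $v_-$ much smaller than the others. Then $\kappa_0/\bar\Delta$ is as close to $\chi$ as we wish, and in particular exceeds $2$. For $\nu$ close to $1$ we have $\Gamma>1$, and Theorem 4.2(b) applies. ∎

### C.2 Proof of Proposition 4.1

The function $L^{\rm ex}$ is strictly convex. It is coercive, since $\tau>0$ gives $L^{\rm ex}(u)\ge\mathbb E(y\,u\cdot x)_-\ge c\|u\|$. Its derivative at $0$ in the direction $\mathbb E[yx]$ is negative. So $u^\circ$ is unique and nonzero.

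For $u\ne0$ and $z=\|u'\|^2/\|u\|^2$, we have
$$h(w)=\|u\|H(z),\qquad H(z)=\frac{1+z/\chi}{\sqrt{1+z}}.$$
The function $H$ diverges at infinity and has its unique minimum $2\sqrt{\chi-1}/\chi$ at $z=\chi-2$. Jensen's inequality over the last block of $x$ gives
$$L(w)\ge\mathbb E\,g\big(y\,u\cdot x-\varepsilon h(w)\big)\ge L^{\rm ex}(u). \tag{16}$$

Taking $u=u^\circ$ and $z=\chi-2$ shows that $\min L\to L^{\rm ex}(u^\circ)$. Along minimisers, all three terms of (16) therefore converge to $L^{\rm ex}(u^\circ)$. The last term forces $u\to u^\circ$. The middle term is strictly increasing in the value of $h$, so $\varepsilon h(w)\to\varepsilon_{\rm eff}\|u^\circ\|$. Hence $z\to\chi-2$, and
$$\frac{\|\Sigma_\delta w\|^2}{h(w)^2}\to\frac{1+(\chi-2)/\chi^2}{4(\chi-1)/\chi^2}=\frac{\chi+2}4.\qquad∎$$

### C.3 Proofs of Propositions 5.1 and 5.2

*Proposition 5.1.* Put $\kappa=h_p(w)/\|w\|_q\in[\Delta_{\min},\Delta_{\max}]$. For $0\le c\le\Delta_{\min}$, the weighted AM–GM inequality gives
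$$(pc)^{1/p}\Big(q\sum_j\big((\Sigma_\delta)_{jj}-c\big)|w_j|^q\Big)^{1/q}=\|w\|_q\,(pc)^{1/p}\big(q(\kappa-c)\big)^{1/q}\le h_p(w),$$
with equality at $c=\kappa/p$. If $\chi\le p$, this value is always allowed, so $h_p$ is a maximum of seminorms. If $\chi>p$, then for small $z\neq0$,
$$h_p(v_+\pm zv_-)=\Delta_{\max}+\big(\Delta_{\min}-\Delta_{\max}/p\big)|z|^q+o(|z|^q)<h_p(v_+).$$
So $h_p$ is not convex. ∎

*Proposition 5.2.* At $v=w$ we have
$$\varepsilon'\sqrt{w^\top\Sigma_\delta w}=\varepsilon h(w),\qquad \frac{\varepsilon'\,\Sigma_\delta w}{\sqrt{w^\top\Sigma_\delta w}}=\frac{\varepsilon\,\Sigma_\delta w}{\|w\|}.$$
The fixed-point equation therefore says that the gradient of the exact risk vanishes at $w$. That risk is strongly convex, so $w$ is its unique minimiser. In the population case it is also invariant under changing the sign of a useless block, so $w$ vanishes there. ∎
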